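\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed,fullpage,palatino}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\matA}{\mathbf{A}}
\newcommand{\matB}{\mathbf{B}}
\newcommand{\matP}{\mathbf{P}}
\newcommand{\matX}{\mathbf{X}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cF}{\mathcal{F}}

\title{\bf Provably Discarding Irrelevant Features for $k$-means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$-means clustering of $m$ points with $n$ features, $z$ of which are irrelevant. These features are unknown and arbitrary, and the benchmark is the lowest $k$-means cost attainable after deleting $z$ features. Known relative-error feature selection methods preserve the clustering of \emph{all} the features, so they do not compete with this benchmark.

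Our main result is a randomized algorithm, polynomial in all parameters including $k$, that discards $O(z\log k/\varepsilon^2)$ features. On the remaining features, $(1+\varepsilon)k$ clusters suffice to come within a factor $1+\varepsilon$ of the benchmark. The algorithm uses new feature scores, defined through a Gaussian channel, whose sum is logarithmic in the number of clusters. With $k^{1+\delta}$ clusters and constant $\varepsilon$ it discards $O(z/\delta)$ features, and we show that this order is optimal for every fixed small $\delta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A second algorithm, which uses $(2k)^{O(1/\delta)}$ clusters and pays $O(\delta^{-2})$ times a given bound on the benchmark, loses at most $\delta z$ relevant features. It therefore applies even when most features are irrelevant. Finally, with exactly $k$ clusters and $z$ deletions, we obtain a $(1+\varepsilon)$-approximation in time $f(k,\varepsilon)\,m\,n^{O(k/\varepsilon^2)}$, and we prove that the order of this exponent is optimal under Gap-ETH.
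\end{abstract}

\section{Introduction}

There are two reasons to select features before clustering. Clustering is faster in low dimension, and some features may have nothing to do with the clusters and may hide them. Boutsidis, Zouzias, Mahoney and Drineas~\cite{BZMD} give both reasons at the start of their work on provable feature selection for $k$-means. Their theorems, and the sharper ones that followed, address the first: a good clustering of the selected features is a good clustering of the whole dataset. This does not help with the second. One irrelevant feature on a large scale can dictate the optimal clustering of the whole dataset, and a faithful sketch will reproduce that clustering.

This paper addresses the second reason. Consider points $\p_1,\dots,\p_m\in\R^n$. For a set of features $W\subseteq[n]$, let $\F_k(W)$ be the optimal $k$-means cost of the points restricted to $W$. If up to $z$ features may be irrelevant, the natural benchmark is
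\[
\F_{k,z}=\min_{Z\subseteq[n],\ |Z|\le z}\F_k([n]\setminus Z).
\]
We assume nothing about the features in $Z$. They may be correlated, may have any scale, and may have cluster structure of their own. The task is to choose both the features and the clustering. We judge an algorithm by the number of features it discards, the number of clusters it uses, and its cost on the features it keeps.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Reference}&\textbf{Clusters}&\textbf{Discarded features}&\textbf{Cost}&\textbf{Time}\\\hline
Theorem~\ref{thm:main}&$k$&$O(k/\varepsilon)\,z$&$(1+\varepsilon)\gamma\F_{k,z}$&polynomial\\\hline
Theorem~\ref{thm:main}&$(1+\varepsilon)k$&$O(\log k/\varepsilon^2)\,z$&$(1+\varepsilon)\gamma\F_{k,z}$&polynomial\\\hline
Theorem~\ref{thm:main}&$k^{1+\delta}$&$O(1/(\delta\varepsilon^2))\,z$&$(1+\varepsilon)\gamma\F_{k,z}$&polynomial\\\hline
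Theorem~\ref{thm:many}&$(2k)^{O(1/\delta)}$&$(1+\delta)z$&$O(\Phi/\delta^2)$&polynomial\\\hline
Theorem~\ref{thm:ptas}&$k$&$z$&$(1+\varepsilon)\F_{k,z}$&$f(k,\varepsilon)\,m\,n^{O(k/\varepsilon^2)}$\\\hline
\end{tabular}
\caption{\footnotesize Our randomized algorithms, for $k\ge2$ and $\varepsilon,\delta\in(0,1]$. Here $\gamma$ is the approximation ratio of the $k$-means algorithm run on the kept features, and $\Phi\ge\F_{k,z}$ is a bound supplied as input. ``Polynomial'' includes the dependence on $k$.}
\label{tab}
\end{table}

\subsection{Prior Work}

It was shown in~\cite{BZMD} that $O(k\log k/\varepsilon^2)$ rescaled features, sampled by leverage scores, give a $(3+\varepsilon)$-approximate clustering. Cohen et al.~\cite{CEMMP} obtained $1+\varepsilon$ with $O(k/\varepsilon^2)$ features. Makarychev, Makarychev and Razenshteyn~\cite{MMR} obtained $1+\varepsilon$ with a random projection to $O(\log(k/\varepsilon)/\varepsilon^2)$ dimensions. All of these results compete with $\F_{k,0}$.

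Choosing features and clusters together is known in statistics as \emph{sparse $k$-means}, following Witten and Tibshirani~\cite{WT}. When the features are standardized, $\F_{k,z}$ corresponds to the version of that criterion with a cardinality constraint; see~\cite{AP,ZLX}. The algorithms in these papers alternate between choosing features and choosing clusters. We know of no earlier worst-case approximation guarantee for $\F_{k,z}$ that avoids trying all sets $Z$.

The closest algorithmic work is that of Bandyapadhyay, Fomin, Golovach and Simonov~\cite{BFGS}. They pose the same problem for categorical data under the Hamming distance, and give an exact algorithm parameterized by the optimal cost, for fixed $k$ and alphabet. Discarding columns has also been studied for unconstrained low-rank approximation~\cite{HM,BK,DFPS}. In particular, Dahiya et al.~\cite{DFPS} obtain an approximation scheme for PCA with outliers by enumerating small samples of the inliers. Theorem~\ref{thm:ptas} applies that idea to $k$-means.

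\subsection{Summary of our Contributions}

Theorem~\ref{thm:main} is our main result. Given only the data and a number $K$ of clusters, it ranks the features in polynomial time. For $K=\lfloor(1+\varepsilon)k\rfloor$, and for every $z$ at once, deleting the first $O(z\log k/\varepsilon^2)$ features of the ranking brings the optimal $K$-means cost down to at most $(1+\varepsilon)\F_{k,z}$. The kept features are not rescaled, and any $k$-means algorithm can be run on them. The same argument with leverage scores alone gives a factor $k$ in place of $\log k$, with no extra clusters. The guarantee is informative when the number of deletions is below $n$, so it allows a fraction of order $\varepsilon^2/\log k$ of the features to be irrelevant.

Theorem~\ref{thm:many} covers larger fractions, at the price of more clusters and a higher cost. If only a fraction $\alpha$ of the features is relevant, it keeps $99\%$ of these features and uses $(2k)^{O(1/\alpha)}$ clusters. Theorem~\ref{thm:ptas} meets both budgets exactly, for any $z$, in polynomial time for fixed $k$ and $\varepsilon$.

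We prove two conditional lower bounds. Theorem~\ref{thm:hard1} shows that the trade-off between $k^{1+\delta}$ clusters and $O(z/\delta)$ deletions is optimal for fixed small $\delta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Theorem~\ref{thm:hard2} shows that the exponent $k/\varepsilon^2$ in Theorem~\ref{thm:ptas} is optimal up to a constant under Gap-ETH, for every fixed $k\ge2$ and small $\varepsilon$. Table~\ref{tab} lists the algorithms.

\section{Linear Algebraic Formulation and our Approach}

\subsection{Linear Algebraic Formulation}

Let $\matA\in\R^{m\times n}$ have the points as rows, and let $\matA_W$ consist of the columns in $W$. As in~\cite{BZMD}, a partition is represented by the matrix $\matX$ whose columns are the indicator vectors of the clusters, scaled to unit length. Its cost on $W$ is
\[
\cF(\matA_W,\matX)=\|\matA_W-\matX\matX^{\top}\matA_W\|_{\mathrm F}^2 .
\]
Then $\F_k(W)$ is the minimum of this cost over partitions into at most $k$ clusters. It cannot increase when a feature is removed or when $k$ grows, and $\F_k(\emptyset)=0$.

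\begin{definition}[$k$-means with irrelevant features]\label{def:problem}
Given $\matA$, $k$ and $z$, find $W\subseteq[n]$ with $|W|\ge n-z$ and a partition $\matX$ into at most $k$ clusters that minimize $\cF(\matA_W,\matX)$. The optimal value is $\F_{k,z}$.
\end{definition}

\subsection{Our Approach}

We remove features one at a time. Suppose that, whenever the current features have no cheap clustering, we can score them so that the unknown set $Z$ receives at least a $1/B$ fraction of the total. Then removing features according to their scores succeeds within $Bz$ steps. The difficulty is to find scores that work for every possible $Z$.

We begin with an approximate clustering of the current features. If $Z$ accounts for a fair part of its cost, we can score each feature by its cost. Otherwise, $Z$ can only do harm by wasting centers, that is, by separating centers that are close on the relevant features.

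Leverage scores detect this weakly. Take the $2k$ centers $(\mathbf e_a,x)\in\R^{k+1}$, with $a\in[k]$ and $x\in\{0,1\}$. Deleting the last feature halves the number of centers, while deleting any other feature changes nothing. Yet all $k+1$ features have the same leverage.

We therefore divide the \emph{entropy} of the centers among the features, instead of their rank. A random center is observed through Gaussian noise that slowly fades, and each feature is charged the total error made in estimating it. The charges add up to the entropy. In the example the last feature receives $\ln2$ out of $\ln(2k)$. Lemma~\ref{lem:key} shows that, in any geometry, a set of features with a small charge can separate only few groups of centers. Lemma~\ref{lem:lift} then turns the optimal clustering of the relevant features into a cheap clustering of all the current ones.

\section{Preliminaries}

\paragraph{Basic Notation.} For a vector $\mathbf x$ and a set $T$ of features, $\|\mathbf x\|_T^2=\sum_{j\in T}x_j^2$. For scores $\sigma_j$ we write $\sigma(T)=\sum_{j\in T}\sigma_j$. Entropy is denoted by $H$ and measured in nats. Inputs are rational, and polynomial time refers to their bit length. Gaussian samples and elementary functions are computed to polynomially many bits, and we suppress the rounding.

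\paragraph{Clustering algorithms.} We use two deterministic polynomial-time algorithms of Jain and Vazirani~\cite{JV}. The first is a $\gamma_0$-approximation for $k$-means, with $\gamma_0\ge1$ an absolute constant. The second is their primal-dual algorithm for squared distances.

\begin{lemma}[\cite{JV}]\label{lem:jv}
Given points $\p_i$ and a price $f>0$, one can compute numbers $y_i\ge0$ such that
\[
\sum_i\max\{0,\ y_i-\|\p_i-\p_{i'}\|^2\}\le f\qquad\text{for every }i',
\]
and a clustering whose cost, plus $f$ times its number of clusters, is at most $9\sum_iy_i$.
\end{lemma}

\paragraph{Discarding by budgets.} We use the pricing method of Bar-Yehuda and Even~\cite{BE}, in the manner of the filters of robust statistics~\cite{DKKLMS}. Every feature starts with budget $u_j=1$. Given nonnegative scores $\sigma$ on the current set $W$, not all zero, the procedure $\mathrm{Discard}(\sigma)$ computes $\tau=\min\{u_j/\sigma_j:j\in W,\ \sigma_j>0\}$. It subtracts $\tau\sigma_j$ from each $u_j$, $j\in W$, and removes from $W$ one feature whose budget is zero.

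\begin{lemma}\label{lem:budget}
Let $Z\subseteq[n]$. Suppose that $\sigma(W\setminus Z)\le b\,\sigma(W\cap Z)$ in each of the first $r$ calls of $\mathrm{Discard}$. Then these calls remove at most $b|Z|$ features outside $Z$, and so $r\le(1+b)|Z|$.
\end{lemma}
\begin{proof}
The features of $Z$ lose at most $|Z|$ budget in total, so the others lose at most $b|Z|$. Each removed feature has lost one unit.
\end{proof}

\subsection{Localization Scores}

\begin{definition}[Localization scores]
Let $\mu$ be a probability distribution on distinct points $\cc_1,\dots,\cc_K\in\R^W$. Let $\cc$ be drawn from $\mu$, and let $\mathbf g$ be an independent standard Gaussian vector. For $j\in W$ define
\[
e_j(t)=\E\Big(c_j-\E\big[c_j\ \big|\ \sqrt t\,\cc+\mathbf g\big]\Big)^2,
\qquad
\lambda_j^\mu=\frac12\int_0^\infty e_j(t)\,dt ,
\]
where $c_j$ is the $j$-th coordinate of $\cc$.
\end{definition}

The posterior distributions here are those of Eldan's stochastic localization~\cite{Eldan,EM}, which explains the name. We need one known fact, the I-MMSE identity of Guo, Shamai and Verd\'u~\cite{GSV}:
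\[
\frac{d}{dt}\,I(\cc;\sqrt t\,\cc+\mathbf g)=\frac12\sum_{j\in W}e_j(t).
\]
The mutual information is $0$ at $t=0$. It tends to $H(\mu)$ as $t\to\infty$, because the points are distinct. Hence
\begin{equation}\label{eq:total}
\lambda^\mu(W)=H(\mu)\le\ln K .
\end{equation}

Fix $Z\subseteq W$ and $\theta\in(0,1)$. Call a set of points \emph{$\theta$-split} (by $Z$) if every two of its points satisfy
\[
\|\cc_g-\cc_h\|_Z^2\ \ge\ \theta\,\|\cc_g-\cc_h\|_W^2 .
\]
The next lemma says that $Z$ is charged for all the sets it splits, whatever their scales and positions.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item Suppose that $\mu\ge\sum_l w_l\mu_l$ pointwise, where $w_l\ge0$ and $\mu_l$ is the uniform distribution on a nonempty $\theta$-split set $Q_l$. Then $\lambda^\mu(Z)\ge\theta\sum_lw_l\ln|Q_l|$.
\item For every integer $q\ge1$ there is a set $J$ of points that meets every $\theta$-split set of size $q+1$ and satisfies
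\[
\mu(J)\le\frac{\lambda^\mu(Z)}{\theta\ln(q+1)} .
\]
If there is no such split set, one can take $J=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Write $\mu$ as a mixture of the $\mu_l$ and one remainder distribution. An estimator that is also told the mixture component can only have a smaller mean squared error. So $\lambda_j^\mu\ge\sum_lw_l\lambda_j^{\mu_l}$ for every $j$.

Under the prior $\mu_l$, every posterior $\pi$ is supported on $Q_l$. Its total variance on the features of $Z$ is $\frac12\sum_{g,h}\pi_g\pi_h\|\cc_g-\cc_h\|_Z^2$, which is at least $\theta$ times its total variance on $W$. Taking expectations and integrating over $t$ gives $\lambda^{\mu_l}(Z)\ge\theta\lambda^{\mu_l}(W)$. By Eqn.~\eqref{eq:total}, $\lambda^{\mu_l}(W)=\ln|Q_l|$.

(2) Start from the measure $\mu$. While some $\theta$-split set of size $q+1$ has positive remaining mass at all its points, subtract the largest possible multiple $w_l$ of the uniform distribution on it. Each step exhausts a point, so the process stops. Let $J$ be the set of points with no remaining mass. Then $J$ meets every $\theta$-split set of size $q+1$, and $\mu(J)\le\sum_lw_l$. Now apply the first statement.
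\end{proof}

For a subset of the Boolean cube, apply the first statement to each single feature and the edges in its direction, and sum using Eqn.~\eqref{eq:total}. This recovers the classical fact that $K$ vertices of the cube span at most $\frac12K\log_2K$ edges. The lemma thus extends the entropy proof of that inequality to arbitrary Euclidean point sets.

\begin{lemma}\label{lem:estimate}
Given rational points and weights, and $\kappa\in(0,1)$, one can compute $\hat\lambda\ge0$ such that $\sum_j|\hat\lambda_j-\lambda^\mu_j|\le\kappa$ with probability at least $1-\kappa$. The time is polynomial in the input length and $1/\kappa$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\section{Feature Selection with Localization Scores}

Algorithm~1 adds three scores for each feature: its share of the current cost, its leverage, and its localization score. The first two are the kinds of scores used in~\cite{BZMD,CEMMP}.

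\begin{framed}
\noindent\textbf{Algorithm 1: Ranking features for removal.}\\
\textbf{Input:} $\matA\in\R^{m\times n}$ and $2\le K\le m$.\\
\textbf{Output:} Sets $[n]=W_0\supset W_1\supset\dots\supset W_n=\emptyset$, with $|W_r|=n-r$.\\[2pt]
Start from $W=[n]$ and repeat until $W$ is empty:
\begin{enumerate}\itemsep0pt
\item Compute a $\gamma_0$-approximate $K$-means clustering of $\matA_W$, and merge clusters with equal centroids. Let $\cc_1,\dots,\cc_{K'}$ be the centroids and $\Gamma$ the cost. If $\Gamma=0$, remove the remaining features in any order and stop.
\item Let $\Gamma^{(g)}$ be the cost of cluster $g$, and $\Gamma_j$ the cost due to feature $j$. Put $\mu_g=\frac1{2K'}+\frac{\Gamma^{(g)}}{2\Gamma}$.
\item Let $\ell_j$ be the squared norm of row $j$ of an orthonormal basis matrix for the span of the centroids.
\item Estimate $\lambda^\mu$ by $\hat\lambda$, using Lemma~\ref{lem:estimate} with $\kappa=1/(100nK^2)$.
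\item Call $\mathrm{Discard}(\sigma)$ with $\sigma_j=\Gamma_j/\Gamma+\ell_j/K+\hat\lambda_j/\ln K$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:main}
Algorithm~1 runs in polynomial time. With probability at least $0.99$, the following holds simultaneously for all $\varepsilon\in(0,1]$ and all integers $z\ge0$ and $k,q\ge1$ with $qk\le K$. Let
\[
\eta=\frac{K-qk+1}{K},\qquad
B=\frac{C}{\varepsilon}\,\min\Big\{K,\ \frac{\ln K}{\min\{\varepsilon,\eta\}\,\ln(q+1)}\Big\},
\]
where $C$ is an absolute constant. Then, for $r=\min\{n,\lfloor Bz\rfloor\}$,
\[
\F_K(W_r)\le(1+\varepsilon)\,\F_{k,z}.
\]
Hence any $\gamma$-approximate $K$-means clustering of $\matA_{W_r}$ costs at most $(1+\varepsilon)\gamma\F_{k,z}$.
\end{theorem}

The algorithm needs to know neither $z$ nor the benchmark. For $k\ge2$, the first three rows of Table~\ref{tab} are obtained as follows. (If $K>m$, singleton clusters have cost zero.)
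\begin{itemize}\itemsep0pt
\item For $K=k$ and $q=1$ we have $B\le Ck/\varepsilon$.
\item For $K=\lfloor(1+\varepsilon)k\rfloor$ and $q=1$ we have $\eta\ge\varepsilon/2$, so $B=O(\log k/\varepsilon^2)$.
\item Let $K=\lfloor k^{1+\delta}\rfloor$. If $k^\delta\ge2$, take $q=\lfloor k^\delta/2\rfloor$, so that $\eta\ge1/2$ and $q+1\ge k^{\delta/2}$. Otherwise take $q=1$, so that $\eta\ge1-k^{-\delta}\ge\frac12\delta\ln k$ and $\ln k\le1/\delta$. In both cases $B=O(1/(\delta\varepsilon^2))$.
\end{itemize}

The proof uses a lemma that extends centers from the relevant features to all the current ones. The pattern of setting aside a few badly behaved points and extending from the rest also appears in~\cite{MMR}.

\begin{lemma}\label{lem:lift}
Consider the clustering of Step~1. Let $Z\subseteq W$, $T=W\setminus Z$ and $0<\theta\le1/2$. Suppose that a set $J$ of centroids meets every $\theta$-split set of $q+1$ centroids. Then
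\[
\F_{qk+|J|}(W)\ \le\ \F_k(T)+32\theta\big(\Gamma+\F_k(T)\big)+2\sum_{j\in Z}\Gamma_j+\sum_{g\in J}\Gamma^{(g)} .
\]
\end{lemma}
\begin{proof}
Let $\bb_1,\dots,\bb_k\in\R^T$ be optimal centers on $T$. For each $a\in[k]$, scan the centroids outside $J$ in increasing order of $\|\cc_g-\bb_a\|_T$. Build a set $Q_a$ by adding each scanned centroid if the set remains $\theta$-split. Since $Q_a$ avoids $J$, we have $|Q_a|\le q$.

For each $h\in Q_a$, open the center that equals $\bb_a$ on $T$ and $\cc_h$ on $Z$. Also open the centroids in $J$. This makes at most $qk+|J|$ centers.

The points of the clusters in $J$ keep their centroids, at total cost $\sum_{g\in J}\Gamma^{(g)}$. Take any other point $\p$, with centroid $\cc_g$, and let $\bb_a$ be its optimal center on $T$. If $g\in Q_a$, put $h=g$. Otherwise $g$ was rejected because of some earlier $h\in Q_a$ such that $\{\cc_g,\cc_h\}$ is not $\theta$-split. In both cases $\|\cc_h-\bb_a\|_T\le\|\cc_g-\bb_a\|_T$, and so
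\[
\|\cc_g-\cc_h\|_Z^2\le\frac{\theta}{1-\theta}\|\cc_g-\cc_h\|_T^2
\le8\theta\|\cc_g-\bb_a\|_T^2
\le16\theta\big(\|\p-\cc_g\|_T^2+\|\p-\bb_a\|_T^2\big).
\]
Assign $\p$ to the center formed from $\bb_a$ and $\cc_h$. Its cost is at most
\[
\|\p-\bb_a\|_T^2+2\|\p-\cc_g\|_Z^2+2\|\cc_g-\cc_h\|_Z^2 .
\]
Summing over the points proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $n$ rounds, each taking polynomial time. With probability at least $0.99$ all the estimates of Step~4 are accurate. Condition on this event; the rest of the argument is deterministic.

Fix the parameters and a set $Z^*$ attaining $\F_{k,z}$. Put
\[
\alpha=\frac{\varepsilon}{16\gamma_0},\qquad\theta=\frac{\alpha}{32},\qquad
\beta=\frac{\min\{\alpha,\eta\}}2,\qquad
\xi=\max\Big\{\frac1K,\ \frac{\beta\ln(q+1)}{\ln K}\Big\}.
\]
Since $\ln(q+1)\le2\ln K$, we have $\xi\le1$. Call $W$ \emph{bad} if $\F_K(W)>(1+\varepsilon)\F_{k,z}$; in that case $\Gamma>0$. We claim that in every round in which $W$ is bad, the set $Z=Z^*\cap W$ satisfies
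\begin{equation}\label{eq:share}
\sigma(Z)\ge\theta\xi/2 .
\end{equation}

If $\sum_{j\in Z}\Gamma_j>\alpha\Gamma$, the first term of $\sigma$ gives Eqn.~\eqref{eq:share}. So assume that $\sum_{j\in Z}\Gamma_j\le\alpha\Gamma$. Take $J$ from the second statement of Lemma~\ref{lem:key}, with $J=\emptyset$ if there is no $\theta$-split set of size $q+1$.

We first show that $\mu(J)\ge\beta$. Suppose not. By the definition of $\mu$,
\[
|J|<2\beta K\le K-qk+1\qquad\text{and}\qquad\sum_{g\in J}\Gamma^{(g)}<\alpha\Gamma .
\]
Thus $qk+|J|\le K$. Since $\F_k(W\setminus Z)\le\F_{k,z}$ and $\Gamma\le\gamma_0\F_K(W)$, Lemma~\ref{lem:lift} gives
\[
\F_K(W)\le(1+\alpha)\F_{k,z}+4\alpha\Gamma\le\Big(1+\frac\varepsilon{16}\Big)\F_{k,z}+\frac\varepsilon4\,\F_K(W).
\]
This implies $\F_K(W)\le(1+\varepsilon)\F_{k,z}$, a contradiction.

In particular $J\neq\emptyset$, so some pair of centroids is $\theta$-split. Their normalized difference $\mathbf v$ is a unit vector in the span of the centroids, and therefore $v_j^2\le\ell_j$ for all $j$. Hence $\ell(Z)\ge\|\mathbf v\|_Z^2\ge\theta$. This proves Eqn.~\eqref{eq:share} when $\xi=1/K$.

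If $\xi>1/K$, then $\beta\ge1/(2K)$, and so $\theta\ge\beta/16\ge1/(32K)$. By Lemma~\ref{lem:key},
\[
\frac{\lambda^\mu(Z)}{\ln K}\ge\frac{\theta\beta\ln(q+1)}{\ln K}=\theta\xi\ge\frac1{32K^2}.
\]
The estimation error in this quantity is at most $\kappa/\ln K\le1/(64K^2)$. So Eqn.~\eqref{eq:share} holds in this case too.

Finally, $\ell(W)\le K$ and Eqn.~\eqref{eq:total} give $\sigma(W)\le4$. For a large enough constant $C$ we have $8/(\theta\xi)\le B$, so $\sigma(W)\le B\sigma(Z)$ in every bad round. If $W_0,\dots,W_r$ were all bad, Lemma~\ref{lem:budget} would give $r+1\le Bz$. This is false for $r=\lfloor Bz\rfloor$, and $W_n=\emptyset$ is never bad. So one of $W_0,\dots,W_r$ is not bad, and then neither is its subset $W_r$.
\end{proof}

\paragraph{Discussion.} The authors of~\cite{BZMD} note that comparing the clusterings themselves would be more interesting than comparing their costs. Under a separation condition, a standard argument gives such a comparison here. Suppose that a hidden $k$-clustering has cost $\Phi$ on $T=[n]\setminus Z$, where $|Z|\le z$. Suppose also that its centers stay at distance at least $\Delta>0$ from one another after any $r$ features are deleted from $T$. Work on $T\cap W_r$, and label each computed center by the nearest hidden center. For a point that receives a wrong label, its computed and hidden centers are at least $\Delta/2$ apart, so its two costs add up to at least $\Delta^2/8$. The computed clustering therefore refines the hidden one, apart from at most $8(1+(1+\varepsilon)\gamma)\Phi/\Delta^2$ points.

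\section{Feature Selection when Most Features are Irrelevant}

If $z$ is close to $n$, the irrelevant features must receive almost all of the score. We achieve this by computing localization scores on a large sample of well-separated data points.

\begin{framed}
\noindent\textbf{Algorithm 2: Filtering many irrelevant features.}\\
\textbf{Input:} $\matA\in\R^{m\times n}$, $k\ge1$, $\delta\in(0,1]$ and a cost bound $\Phi>0$.\\
\textbf{Output:} A set $W\subseteq[n]$ and a clustering of $\matA_W$.\\[2pt]
Put $\omega=\delta/12$, $R=\lceil(ek)^{1/\omega}\rceil$, $\Psi=8\Phi/\omega^2$ and $W=[n]$. If $R\ge m$, return $W$ and singleton clusters. Otherwise repeat:
\begin{enumerate}\itemsep0pt
\item Apply Lemma~\ref{lem:jv} to $\matA_W$ with $f=\omega\Psi/R$. If $\sum_iy_i\le\Psi$, return $W$ and the clustering found.
\item Let $\mu$ be the empirical distribution of $R$ rows of $\matA_W$, drawn independently with probabilities proportional to $y_i$. Compute $\sigma\ge0$ within $\ell_1$ distance $\omega$ of $\bar\sigma=\E\lambda^\mu/\ln R$.
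\item Call $\mathrm{Discard}(\sigma)$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:many}
Algorithm~2 runs in time polynomial in the input length and $1/\delta$. With probability at least $0.99$, it returns a clustering of $\matA_W$ with $(2k)^{O(1/\delta)}$ clusters and cost $O(\Phi/\delta^2)$, and the following holds. For every $Z$ with $\F_k([n]\setminus Z)\le\Phi$, at most $\delta|Z|$ features outside $Z$ are discarded.
\end{theorem}

The guarantee holds for all such $Z$ at once. If several groups of features each have their own good clustering, the algorithm loses few features from any of them.

\begin{proof}
By Eqn.~\eqref{eq:total}, the random vector $\lambda^\mu/\ln R$ has $\ell_1$ norm at most $1$. So Step~2 can be carried out, with failure probability $1/(100n)$, by averaging polynomially many estimates from Lemma~\ref{lem:estimate}. Condition on success in all rounds.

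If $W=\emptyset$ then $\sum_iy_i\le f\le\Psi$, so the algorithm stops after at most $n$ removals. By Lemma~\ref{lem:jv}, its clustering has cost at most $9\Psi$ and at most $9\Psi/f=9R/\omega$ clusters.

Now fix $Z$ as in the theorem and a round with $\sum_iy_i>\Psi$. Let $T=W\setminus Z$, and fix an optimal $k$-clustering on $T$. Let $d_i$ be the cost of point $i$ in it, so that $\sum_id_i\le\Phi$. Call a draw, with value $i$, \emph{typical} if $d_i\le\omega y_i/8$ and every other draw $i'$ has $\|\p_i-\p_{i'}\|_W^2>y_i/2$.

The first condition fails with probability at most $8\Phi/(\omega\Psi)=\omega$. For any fixed $i'$, Lemma~\ref{lem:jv} shows that the points $i$ with $\|\p_i-\p_{i'}\|_W^2\le y_i/2$ have $\sum y_i\le2f$. So the second condition fails with probability at most $2fR/\Psi=2\omega$. The fraction $\phi$ of typical draws therefore satisfies $\E\phi\ge1-3\omega$.

Two typical draws $i,i'$ from the same optimal cluster satisfy
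\[
\|\p_i-\p_{i'}\|_T^2\le2(d_i+d_{i'})\le\frac\omega2\max\{y_i,y_{i'}\}<\omega\|\p_i-\p_{i'}\|_W^2 .
\]
So the $R_a$ typical draws in optimal cluster $a$ are distinct and are $(1-\omega)$-split by $W\cap Z$. By the first statement of Lemma~\ref{lem:key} and the convexity of $x\ln x$,
\[
\lambda^\mu(W\cap Z)\ge(1-\omega)\sum_{a=1}^k\frac{R_a}R\ln R_a
\ge(1-\omega)\,\phi\ln\frac{\phi R}k
\ge(1-\omega)\,\phi\ln R-\ln(ek).
\]
Since $\ln(ek)\le\omega\ln R$, taking expectations gives $\bar\sigma(W\cap Z)\ge1-5\omega$, and hence $\bar\sigma(T)\le5\omega$. Thus $\sigma(T)\le6\omega=\delta/2$ and $\sigma(W\cap Z)\ge1-6\omega\ge1/2$. (The choice $Z=[n]$ shows that $\sigma\ne0$ in every round.) Lemma~\ref{lem:budget} with $b=\delta$ completes the proof.
\end{proof}

\paragraph{Discussion.} The exponent $1/\delta$ cannot be avoided in this guarantee. Take the grid $\{1,\dots,k\}^n$ with $n=\lfloor1/\delta\rfloor$. Every single feature has a $k$-clustering of cost zero and $\delta(n-1)<1$, so no feature may be discarded. For small enough $\Phi$, this forces $k^n$ clusters.

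\section{Feature Selection with Exact Budgets}

For fixed $k$ we can solve the problem of Definition~\ref{def:problem} almost optimally. The relevant features contain a small weighted subset that represents them, and we search for it. We use the column selection theorem of Cohen et al.

\begin{lemma}[{\cite[Theorem 15]{CEMMP}}]\label{lem:pcp}
For every matrix $\matB$ with columns $\matB^{(j)}$, every $k$ and every $\varepsilon\in(0,1)$, there are weights $w_j\ge0$, with $O(k/\varepsilon^2)$ of them nonzero, and a number $c\ge0$, such that every orthogonal projection $\matP$ of rank $k$ satisfies
\[
(1-\varepsilon)\|\matB-\matP\matB\|_{\mathrm F}^2\le\sum_jw_j\|\matB^{(j)}-\matP\matB^{(j)}\|^2+c\le(1+\varepsilon)\|\matB-\matP\matB\|_{\mathrm F}^2 .
\]
\end{lemma}

\begin{framed}
\noindent\textbf{Algorithm 3: Searching over weighted feature sets.}\\
\textbf{Input:} $\matA\in\R^{m\times n}$, $k<m$, $z<n$ and $\varepsilon\in(0,1]$.\\
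\textbf{Output:} A set of $n-z$ features and a partition into $k$ clusters.
\begin{enumerate}\itemsep0pt
\item Put $\varepsilon'=\varepsilon/10$. List all $\bar w\in[0,5n]^n$ whose entries are multiples of $\varepsilon'$ and whose support has at most the size given by Lemma~\ref{lem:pcp} for $k+1$ and $\varepsilon'$.
\item For each $\bar w$, scale feature $j$ by $\sqrt{\bar w_j}$ and compute a $(1+\varepsilon')$-approximate partition into exactly $k$ clusters, using~\cite{KSS} with failure probability $0.01$.
\item For each partition, discard its $z$ most costly features in $\matA$. Return the cheapest result.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:ptas}
Algorithm~3 runs in time $2^{(k/\varepsilon)^{O(1)}}m\,n^{O(k/\varepsilon^2)}$, counting arithmetic operations. With probability at least $0.99$, its solution costs at most $(1+\varepsilon)\F_{k,z}$.
\end{theorem}
\begin{proof}
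The list has $(2n/\varepsilon)^{O(k/\varepsilon^2)}$ entries, and the algorithm of~\cite{KSS} takes $2^{(k/\varepsilon)^{O(1)}}mn$ time for each.

Let $T$ be an optimal set of kept features. Form $\matB$ by appending to $\matA_T$ a row with all entries equal to $M=\|\matA\|_{\mathrm F}+1$. Apply Lemma~\ref{lem:pcp} to $\matB$ with $k+1$ and $\varepsilon'$. A projection whose range lies in the first $m$ coordinates leaves the whole new row in the residual. This gives $M^2\sum_jw_j\le2(n+1)M^2$, so each weight is at most $4n$. Rounding the weights up to multiples of $\varepsilon'$ therefore gives a vector $\bar w$ in the list, supported in $T$.

Let $\bar\cF(\matX)$ be the cost of a partition $\matX$ with weights $\bar w$. Take $\matP$ to be $\matX\matX^\top$ on the first $m$ coordinates and the identity on the last. The rounding adds at most $\varepsilon'\cF(\matA_T,\matX)$, so
\[
(1-\varepsilon')\cF(\matA_T,\matX)\le\bar\cF(\matX)+c\le(1+2\varepsilon')\cF(\matA_T,\matX)
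\]
for every partition into $k$ clusters. As $c\ge0$, the partition computed for $\bar w$ has cost on $T$ at most
\[
\frac{(1+\varepsilon')(1+2\varepsilon')}{1-\varepsilon'}\,\F_{k,z}\le(1+\varepsilon)\F_{k,z}.
\]
The features chosen for it in Step~3 are at least as good as $T$.
\end{proof}

\section{Lower Bounds}

\subsection{The Number of Discarded Features}

Our first bound holds already when the benchmark is zero, so it applies to every finite approximation ratio.

\begin{theorem}\label{thm:hard1}
Fix an integer $d\ge3$ and a number $b<d-1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given $\matA,k,z$ with $\F_{k,z}=0$, finds $W$ with $n-|W|\le bz$ and $\F_K(W)=0$ for $K=\lfloor k^{1+1/d}\rfloor$.
\end{theorem}
\begin{proof}
Dinur, Guruswami, Khot and Regev~\cite{DGKR} proved that minimum vertex cover in $d$-uniform hypergraphs is NP-hard to approximate within any constant factor below $d-1$. Take such a hypergraph with $E\ge2$ edges, and let $M=E^{d+2}$ and $k=EM^{d-1}$. The features are the vertices. For each edge, include the $M^d$ points that have entries in $\{1,\dots,M\}$ on the edge and $0$ elsewhere.

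Deleting a vertex cover leaves at most $M^{d-1}$ distinct points per edge. So $\F_{k,z}=0$ when $z$ is the size of a minimum cover. Conversely, if $W$ contains a whole edge, the number of distinct rows of $\matA_W$ is at least
\[
M^d=E^{d^2+2d}>E^{d^2+2d-1/d}=k^{1+1/d}.
\]
So $\F_K(W)=0$ implies that $[n]\setminus W$ is a vertex cover. Running the supposed algorithm for every $z$ and keeping the smallest cover would give a $b$-approximation.
\end{proof}

With the same number of clusters, Theorem~\ref{thm:main} discards $O(dz)$ features, so the two bounds match up to an absolute constant.

\subsection{The Running Time for Exact Budgets}

We use the randomized Gap Exponential Time Hypothesis~\cite{Dinur,MR} in its standard bounded-occurrence form. It states that there are constants $c_0,\delta_0>0$ and $D$ for which the following task has no randomized algorithm with running time $O(2^{c_0N})$. The input is a 3-CNF formula with $N$ clauses, in which each variable occurs at most $D$ times. One must distinguish satisfiable formulas from those in which every assignment violates at least $\delta_0N$ clauses.

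\begin{theorem}\label{thm:hard2}
Under Gap-ETH there are constants $c,\varepsilon_0>0$ such that, for every fixed $k\ge2$ and $0<\varepsilon\le\varepsilon_0$, no randomized algorithm gives a $(1+\varepsilon)$-approximation for the problem of Definition~\ref{def:problem} in time $O\big((mn)^{ck/\varepsilon^2}\big)$.
\end{theorem}

As is usual in such reductions, we cut the formula into groups and list the partial assignments of each group. The geometry below lets each cluster test about $1/\varepsilon^2$ groups.

\begin{proof}
Fix an integer $\rho\ge1$ and let $t=k\rho^2$. Take a formula with $N$ clauses, where $N$ is large compared with $t$.

\emph{Groups and labels.} Create $t$ groups, with $\rho^2$ of them \emph{owned} by each $a\in[k]$. Spread the clauses evenly over the groups with owner $a\le k/2$, and the variables evenly over the other groups. There are at least $t/3$ groups of each kind. Each occurrence of a variable in a clause belongs to one clause group and one variable group, and these have different owners. Let $L$ be the largest number of occurrences in a group. Then $tL\le C_1N$, where $C_1$ depends only on $D$. Add dummy occurrences, each belonging to one group only, until every group has exactly $L$.

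A \emph{label} $x$ of a group gives a bit $x_o$ to each of its occurrences $o$, with $0$ on the dummies. In a clause group, the bits must satisfy each clause. In a variable group, all occurrences of a variable must get the same bit. Fix a binary code with $L$ message bits, length $10L$ and minimum distance at least $2L$. The greedy Gilbert--Varshamov construction finds one in time $2^{O(L)}$.

\emph{Points.} Each occurrence $o$ gives two points, $(o,0)$ and $(o,1)$, which are \emph{adjacent} to the owners of its groups. Each group gives $10L$ code points, adjacent to its owner $a$ and to $a+1$ (modulo $k$). These are the \emph{ordinary} points. Each $a\in[k]$ is adjacent to exactly $22L\rho^2$ of them. We also include $k$ \emph{anchor} points, each repeated $M$ times.

\emph{Features.} A label $x$ \emph{attracts} the points $(o,x_o)$ if its group is a clause group, and the points $(o,1-x_o)$ if it is a variable group. It also attracts those code points of its group at which its codeword is $1$, and \emph{repels} the others.

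Each label, of a group with owner $a$, gives one feature. Its value is $\frac12+\rho$ on the attracted points, $\frac12-\rho$ on the repelled points, and $\frac12$ on the other points adjacent to $a$. It is $1$ on anchor $a$ and $0$ everywhere else.

Let $z$ be the number of label features minus $t$. Add $z+1$ copies of a feature that equals $\zeta a$ on anchor $a$ and $0$ on the ordinary points. Here $\zeta>0$ is so small that these copies cost at most $1$ in total when the centers are the anchors and each anchor point is assigned to itself. Every solution keeps at least one of the copies and at least $t$ label features.

\emph{The cost of a feature.} Suppose that the centers are the anchors, and assign the ordinary points arbitrarily. For a label with owner $a$, a \emph{violation} is an attracted point not assigned to $a$, or a repelled point assigned to $a$. Each of its $11L$ attracted or repelled points costs $(\rho+\frac12)^2$ if it is a violation, and $(\rho-\frac12)^2$ if not. Every other point adjacent to $a$ costs $\frac14$. So a label feature with $v$ violations costs at least
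\begin{equation}\label{eq:base}
\Lambda+2\rho v,\qquad\text{where}\quad\Lambda=\tfrac{11}2L\rho^2+11L(\rho^2-\rho)\le17L\rho^2 .
\end{equation}
Equality holds if every ordinary point is assigned to an adjacent anchor.

\emph{Satisfiable formulas.} Keep the $t$ labels of a satisfying assignment and discard the other labels. No point is attracted by two kept labels. Assign each attracted point to the owner of the label attracting it, each repelled code point to its other adjacent anchor, and each remaining dummy point to its adjacent anchor. There are no violations, so $\F_{k,z}\le t\Lambda+1$.

\emph{Formulas far from satisfiable.} Consider a solution of cost at most $2t\Lambda$. On the kept features, the anchors are at least $\zeta$ apart, and each has a center within distance $\sqrt{2t\Lambda/M}$. For $M$ a large enough polynomial in $n$ and $N$, these $k$ centers are distinct, and moving them onto the anchors raises the cost of the ordinary points by at most $1$. Move them, and consider $t$ of the kept labels.

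Let $\kappa=\min\{\frac12,\delta_0/(4C_1)\}$. Call a label \emph{good} if it has at most $\kappa L$ violations. The codewords of two labels of one group differ in at least $2L$ places, and each such place is a violation for one of the two. So each group has at most one good label.

Suppose that at least $(1-\kappa)t$ of our labels are good. Read an assignment from the good labels of variable groups, and complete it arbitrarily. A clause that it violates must contain an occurrence of one of two kinds.
\begin{itemize}\itemsep0pt
\item The occurrence belongs to a group without a good label. There are at most $\kappa tL$ of these.
\item Its two groups have good labels that disagree on it. Then both labels attract the same point, and their owners differ, so one of them has a violation. There are at most $\kappa tL$ of these.
\end{itemize}
The assignment violates at most $2\kappa tL<\delta_0N$ clauses, a contradiction. So more than $\kappa t$ labels are not good, and Eqn.~\eqref{eq:base} shows that the solution costs at least $t\Lambda+2\rho\kappa^2tL-1$.

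\emph{Parameters.} For large $N$, the optimal values in the two cases differ by a factor greater than $1+\kappa^2/(10\rho)$. Choose $\rho=\lfloor\kappa^2/(10\varepsilon)\rfloor$, so that a $(1+\varepsilon)$-approximation distinguishes them and $t=\Theta(k/\varepsilon^2)$. The instance has $mn\le2^{O(N/t)}N^{O(1)}$, has entries of $O(\log mn)$ bits, and can be built in time $2^{O(N/t)}N^{O(1)}$. The constants here do not depend on $k$ or $\varepsilon$. The supposed algorithm would then run in time $2^{O(cN)}$ times a polynomial in $N$. For small enough $c$ and $\varepsilon_0$, the total time is $O(2^{c_0N})$, contradicting Gap-ETH.
\end{proof}

\section{Conclusions}

Feature selection can provably remove the effect of irrelevant features on the $k$-means cost, with no assumption on how they were generated. With slightly more than $k$ clusters and constant accuracy, the price is a factor $O(\log k)$ in the number of deletions. The logarithm comes from dividing the entropy of the cluster centers among the features. With exact budgets, and under Gap-ETH, the exponent of the best running time is of order $k/\varepsilon^2$, the number of features in the sketches that grew out of~\cite{BZMD}.

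Two questions remain open. For $O(k)$ clusters, Theorem~\ref{thm:hard1} rules out a constant factor in the number of deletions, but we have not shown that $\log k$ is necessary. For exactly $k$ clusters, we do not know whether the factor $O(k)$ can be improved in polynomial time. We have also not optimized or tested the algorithms, and a fast way to estimate localization scores would be useful.

\appendix
\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:estimate}}
\begin{proof}
If $K=1$, all scores are zero. Otherwise let $d_{gh}=\|\cc_g-\cc_h\|^2$, and let $d_{\min}$ and $d_{\max}$ be its extreme values over $g\ne h$.

For a given $t$, draw $\cc$ from $\mu$, form the observation $\sqrt t\,\cc+\mathbf g$, and draw $\cc'$ from the posterior. Given the observation, $\cc$ and $\cc'$ are independent and identically distributed. Hence $e_j(t)=\frac12\E(c_j-c_j')^2$.

Let $f_g$ be the density of $\sqrt t\,\cc_g+\mathbf g$. For $g\ne h$,
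\begin{equation}\label{eq:pair}
\Pr(\cc=\cc_g,\ \cc'=\cc_h)=\int\frac{\mu_gf_g\,\mu_hf_h}{\sum_l\mu_lf_l}
\le\frac12\sqrt{\mu_g\mu_h}\int\sqrt{f_gf_h}
=\frac12\sqrt{\mu_g\mu_h}\;e^{-td_{gh}/8}.
\end{equation}
The inequality keeps only the terms $l=g,h$ in the denominator and applies the AM--GM inequality. Also, $\sum_{g,h}\sqrt{\mu_g\mu_h}\le K$.

The times $t<t_0$ contribute at most $t_0d_{\max}$ to $\lambda^\mu(W)$. By Eqn.~\eqref{eq:pair}, the times $t>t_1$ contribute at most $Ke^{-t_1d_{\min}/8}$. With $t_0=\kappa/(4d_{\max})$ and $t_1=8\ln(4K/\kappa)/d_{\min}$, restricting the integrals to $[t_0,t_1]$ therefore changes the scores by at most $\kappa/2$ in $\ell_1$ norm. The number $S=\ln(t_1/t_0)$ is polynomial in the input length and $\log(1/\kappa)$.

Draw $t\in[t_0,t_1]$ with density $1/(St)$, then draw $\cc$ and $\cc'$ as above, and put
\[
U_j=\tfrac14\,S\,t\,(c_j-c_j')^2 .
\]
The mean of $U_j$ is the restricted score of feature $j$. Since $x^2e^{-x/8}\le35$ for $x\ge0$, Eqn.~\eqref{eq:pair} gives
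\[
\E\sum_jU_j^2\le\E\Big(\sum_jU_j\Big)^2\le\frac{S^2}{16}\cdot\frac{35K}2\le2S^2K .
\]
So the average of $s$ independent copies of $U$ has expected $\ell_1$ distance at most $\sqrt{2|W|S^2K/s}$ from its mean. Take $s=\lceil8|W|S^2K/\kappa^4\rceil$. By Markov's inequality, this distance is at most $\kappa/2$ with probability at least $1-\kappa$.
\end{proof}

\end{document}
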